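# The number of communication rounds needed for decomposition-based uncertainty analysis of multicomponent systems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Decomposition-based uncertainty analysis lets the groups that own the components of a system run their models concurrently and combine the results afterwards. We determine the best accuracy that any such method can achieve with $n$ evaluations per component and $R$ exchanges of data. The components are black boxes with bounded Hölder norms, of order at least one, in their coupling variables. Each may depend arbitrarily on the random system inputs, and the system is either feed-forward or contractive. For every fixed architecture, a recursion on minimum cuts defines an exponent $\alpha_R$. The minimax error has order $n^{-\min(\alpha_R,1/2)}$ for the output mean and $n^{-\min(\alpha_R/(1+\alpha_R),1/2)}$ for the output distribution function in $L^1$, up to a factor $\log n$ when the two terms in the minimum coincide.

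For long chains with $k$ variables per interface, reaching the Monte Carlo rate for the mean, up to that factor, takes exactly $\lceil k/2\rceil$ rounds for Lipschitz components and about $\log_s k$ rounds for smoothness $s>1$. For $s=1$ or $s\ge2$, a guarantee that all importance weights are arbitrarily close to one saves at most one of these rounds.

KEY WORDS: uncertainty propagation; decomposition; communication rounds; lower bounds; minimum cut; effective sample size

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $a_m(r)$ | Accuracy exponent of Component $m$ after round $r$ |
| $I_m,\ O_m$ | Coupling inputs and outputs of Component $m$ |
| $n,\ R$ | Evaluations per component; number of rounds |
| $Q,\ \theta$ | Distribution function and mean of the output $Y$ |
| $s_m$ | Smoothness of Component $m$ |
| $t_m(r)$ | Resolution exponent of Component $m$ in round $r$ |
| $\kappa_m(J)$ | Minimum cut between the components in $J$ and Component $m$ |
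| $\xi$ | Random system input |

## 1. INTRODUCTION

The components of an engineered system are often analyzed by separate groups, and moving data between these groups can be harder than running the models. Amaral, Allaire and Willcox [1] proposed that each group sample its own component offline, after which the samples are reconciled by importance weighting. They gave a convergence result without a rate. They also recommended a safeguard: when the effective sample size of a component is small, its group should repeat the local analysis using what has been learned from upstream.

Each repetition costs another exchange of data. With enough exchanges, a feed-forward system can simply be run in series, and the concurrency that motivated decomposition is lost. This paper asks how many exchanges are necessary, and whether a good effective sample size shows that they can be avoided.

Past work has concentrated on algorithms. The approach of [1] has been extended to domain decomposition [2], and weights have been constructed without density estimation [3]. Coupled systems have been treated by Jacobi and Gauss–Seidel relaxation [4] and by adaptive surrogates [5]. Rates for a single change of measure have been studied under the name of covariate shift [6, 7]. To our knowledge, no lower bound has been available for multicomponent uncertainty analysis with a limited number of exchanges.

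The closest lower bounds concern other problems. Pointer chasing is the classical example of a composition that requires many rounds [8]. Brânzei and Li [9] found the query complexity of local search and Brouwer fixed points in a constant number of rounds. Loginov et al. [10] use nested smooth perturbations to obtain round-limited bounds for zeroth-order optimization. We share with [9, 10] the idea of hiding one scale per round. Those works treat a single function. In a network, the components become known to different accuracies, and their errors reach one another through interfaces of different widths.

We show that a recursion on minimum cuts describes this interaction exactly (Theorem 1). The result includes contractive feedback and system inputs of any dimension, such as random fields. Feedback and random fields were both left for future work in [1]. We then construct chains whose effective sample sizes are arbitrarily close to $n$ but which still require almost the same number of rounds (Theorem 2 and Corollary 2, the latter for smoothness $s=1$ or $s\ge2$).

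The proofs borrow multilevel Monte Carlo [11, 12], nested minimum cuts [13], generic linear network codes [14], correlated random signs [15], and Bakhvalov's lower bound for integration (see [16]).

Section 2 defines the problem, and Section 3 presents the algorithm. Section 4 proves the lower bounds. Section 5 evaluates the rates for several architectures, and Section 6 concludes.

## 2. PROBLEM STATEMENT

Vectors carry the maximum norm. For $s\ge1$, put $\ell=\lceil s\rceil-1$. The $C^s$ norm of a function is the largest of the suprema of its partial derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Thus $s=1$ means Lipschitz. Fix $\Lambda\ge2$ and $0<\rho<1$.

**Definition 1**

An *architecture* consists of a finite set $V$ of scalar coupling variables, an output variable $v_*\in V$, and components $m=1,\dots,M$. Component $m$ has inputs $I_m\subset V$, outputs $O_m\subset V\setminus I_m$, and smoothness $s_m\ge1$. The sets $O_m$ are nonempty and partition $V$.

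Draw an arc $v\to v'$ whenever $v\in I_m$ and $v'\in O_m$ for some $m$. A path may consist of a single vertex. We assume that every component has an output with a path to $v_*$. The architecture is *feed-forward* if this graph is acyclic.

The system input $\xi$ has a known atomless law on a standard Borel space $\Xi$. A *system* is a family of measurable maps
$$f_m:\Xi\times[-1,1]^{I_m}\to[-1,1]^{O_m}$$
such that every $f_m(\xi,\cdot)$ has $C^{s_m}$ norm at most $\Lambda$. If the graph has a cycle, every $f_m(\xi,\cdot)$ must also be $\rho$-Lipschitz. The *state* $y(\xi)$ is the unique solution of the equations $y_{O_m}=f_m(\xi,y_{I_m})$. The output $Y=y_{v_*}(\xi)$ has mean $\theta$ and distribution function $Q$.

**Definition 2**

An *$R$-round method* evaluates each $f_m$ at no more than $n$ points in total. A point chosen for Component $m$ in round $r$ may depend on a shared random seed, on the results of all components in earlier rounds, and on the results already obtained by Component $m$ in round $r$. After round $R$, all results are pooled to produce estimates $\hat\theta$ and $\hat Q$.

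The procedure of [1] uses one round, and each stage of re-evaluation adds another. We count only component evaluations and rounds. The minimax errors are
$$\mathcal E_{\rm mean}=\inf\sup\,\mathbb E|\hat\theta-\theta|,\qquad \mathcal E_{\rm dist}=\inf\sup\,\mathbb E\int_{-1}^1|\hat Q-Q|\,dx,$$
where the infima are over methods and the suprema are over systems with the given architecture. Since $\theta=1-\int_{-1}^1Q$, we have $\mathcal E_{\rm dist}\ge\mathcal E_{\rm mean}$. Constants $c,C>0$ may depend on the architecture, $\Lambda$, $\rho$ and $R$, but not on $n$ or $\Xi$.

Fix $\xi$. The *residual* of $y\in[-1,1]^V$ at $v\in O_m$ is $|y_v-f_m(\xi,y_{I_m})_v|$. We will use the following stability property.

**(S)** Suppose that $y$ and $y'$ have residuals at most $\delta$ on $S\subset V$, and differ by at most $\delta$ on the predecessors of $S$ outside $S$. Then they differ by at most $C\delta$ on $S$.

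For a feed-forward system, this follows by induction along the graph. For a contractive system, the largest difference $D$ on $S$ satisfies $D\le\rho\max(D,\delta)+2\delta$.

## 3. ROUND-LIMITED MULTICOMPONENT UNCERTAINTY ANALYSIS

This section defines the exponent $\alpha_R$, gives an algorithm for a single realization of $\xi$, and then combines realizations.

### 3.1. Overview

Write $O_J=\bigcup_{j\in J}O_j$ and $I_0=\{v_*\}$. For $0\le m\le M$, let $\kappa_m(J)$ be the least size of a set of variables that meets every path from $O_J$ to $I_m$.

Start with $a_m(0)=0$ for $m=1,\dots,M$. Given the numbers $a_j(r)$, set
$$J_m^r(u)=\{j\ne m:a_j(r)\le u\},\qquad \Phi_m^r(t)=\int_0^t\kappa_m\big(J_m^r(u)\big)\,du .$$
The function $\Phi_m^r$ is convex and vanishes at zero. Define $t_m(r+1)$, $a_m(r+1)$ and $\alpha_r$ by
$$\Phi_m^r\big(t_m(r+1)\big)=1,\qquad a_m(r+1)=s_m\,t_m(r+1),\qquad \alpha_r=\min_m a_m(r).\tag{1}$$
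If $\Phi_m^r\equiv0$, set $t_m(r+1)=\infty$.

To interpret (1), suppose that $N$ evaluations are spent on one realization and that Component $j$ is known to accuracy $N^{-a_j(r)}$. At scale $N^{-u}$, the other components that remain uncertain are those in $J_m^r(u)$. They can move the input of Component $m$ in $\kappa_m(J_m^r(u))$ independent directions. About $N^{\Phi_m^r(t)}$ cubes of side $N^{-t}$ are therefore needed to cover its possible inputs. Equation (1) selects the finest affordable resolution.

### 3.2. Nested cuts

Fix $m$, and consider sets $S$ of variables that have a path to $I_m$. Let $\bar S$ be the union of $S$, its predecessors and $I_m$. Put $\partial S=\bar S\setminus S$.

**Lemma 1**

If $J_1\subset\dots\subset J_p$, there are such sets $S_1\supset\dots\supset S_p$ with $S_l\cap O_{J_l}=\emptyset$ and $|\partial S_l|=\kappa_m(J_l)$.

*Proof*

If $S\cap O_J=\emptyset$, then on any path from $O_J$ to $I_m$ the last vertex outside $S$ lies in $\partial S$. Conversely, let $K$ meet all these paths, and let $S$ consist of the variables with a path to $I_m$ avoiding $K$. Then $S\cap O_J=\emptyset$ and $\partial S\subset K$. Hence $\kappa_m(J)$ is the minimum of $|\partial S|$ over sets $S$ disjoint from $O_J$.

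We have $|\partial S|=|\bar S|-|S|$, $\overline{S\cup S'}=\bar S\cup\bar S'$ and $\overline{S\cap S'}\subset\bar S\cap\bar S'$. Therefore
$$|\partial(S\cup S')|+|\partial(S\cap S')|\le|\partial S|+|\partial S'| .$$
Let $S$ be a minimizer for $J_l$ and $S'$ a minimizer for $J_{l+1}$. Their union is feasible for $J_l$, so their intersection is a minimizer for $J_{l+1}$. Induction on $l$ completes the proof. □

### 3.3. Local analysis

The groups maintain a set $U_r$ of candidate states. On a cube of side $2^{1-i}$, tensor-product interpolation of $f_m(\xi,\cdot)$ at a fixed pattern of $\lceil s_m\rceil$ points per direction has error at most $C_02^{-is_m}$. This follows from Taylor's theorem, because the interpolation is bounded and reproduces polynomials of degree $\lceil s_m\rceil-1$.

**Algorithm 1: Approximation of one realization.**

**Data:** A realization $\xi$ and a number $N\ge2$.

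**Result:** An approximation $\hat Y$ of $Y(\xi)$.

Set $U_0=[-1,1]^V$. In round $r=1,\dots,R$, each group $m$ sets $Z=U_{r-1}$ and $t=t_m(r)$ and proceeds as follows.

- If $t=\infty$, all $y\in Z$ have the same $y_{I_m}$, as shown below. Evaluate $f_m$ there, and retain the candidates for which $y_{O_m}$ equals the result.
- If $t<\infty$, then for $i=0,\dots,\lfloor t\log_2N\rfloor$:
  1. Divide $[-1,1]^{I_m}$ into cubes of side $2^{1-i}$.
  2. Compute the interpolant on each cube that meets the projection of $Z$.
  3. Delete from $Z$ each $y$ for which $y_{O_m}$ differs from the interpolated value at $y_{I_m}$ by more than $C_02^{-is_m}$.

At the end of the round, let $U_r$ be the intersection of the groups' sets $Z$. Return $\hat Y=\inf\{y_{v_*}:y\in U_R\}$.

The candidate sets are semialgebraic in the computed values, so $\hat Y$ is measurable in $\xi$.

**Lemma 2**

Algorithm 1 uses at most $CN$ evaluations per component, and $|\hat Y-Y(\xi)|\le CN^{-\alpha_R}$.

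*Proof*

The true state is never deleted. By construction, every $y\in U_r$ has residuals at most $CN^{-a_j(r)}$ on $O_j$, where $N^{-\infty}=0$. This also holds for $r=0$. Property (S) with $S=V$ gives the error bound.

We next justify the case $t_m(r)=\infty$. Every cycle involves at least two components, so induction on $r$ shows that components on cycles have finite exponents. Thus $m$ is on no cycle. Every variable with a path to $I_m$ is then produced by a component $j\neq m$ with $a_j(r-1)=\infty$. Apply (S) to these variables with $\delta=0$.

It remains to count cubes when $t<\infty$. Step $0$ uses one cube. At step $i\ge1$, write $2^i=N^{t'}$, so that $t'\le t$. Because $s_m\ge1$, the preceding step leaves residuals at most $CN^{-t'}$ on $O_m$.

Let $0=u_0<\dots<u_p=t'$ list $0$, $t'$ and the values $a_j(r-1)$ between them. Apply Lemma 1 to $J_l=J_m^{r-1}(u_{l-1})$. Every $y\in Z$ has residuals at most $CN^{-u_l}$ on $S_l$. Define the $l$th label of $y$ to be
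$$\big(\lfloor N^{u_l}y_v\rfloor\big)_{v\in\partial S_l}.$$
By (S), two candidates with the same $l$th label differ by at most $CN^{-u_l}$ on $\bar S_l$. This set contains $I_m$ and, for $l<p$, also $\partial S_{l+1}$.

The first label has at most $CN^{u_1|\partial S_1|}$ values. Given the $l$th label, the next has at most $CN^{(u_{l+1}-u_l)|\partial S_{l+1}|}$ values. Given the last label, $y_{I_m}$ lies in at most $C$ cubes. By convexity, the number of cubes at step $i$ is therefore at most
$$CN^{\Phi_m^{r-1}(t')}\le CN^{t'/t}=C2^{i/t}.$$
Summing over $i\le t\log_2N$ gives $CN$. □

In a feed-forward system, the sets $S_l$ contain no output of Component $m$. Only the last value of $i$ is then needed, and each group can submit a single batch per round.

### 3.4. Multilevel sampling

Write $\alpha=\alpha_R$, and interpret $\alpha/(1+\alpha)$ as $1$ if $\alpha=\infty$.

**Lemma 3**

For $n\ge2$,
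$$\mathcal E_{\rm mean}\le Cn^{-\min(\alpha,1/2)},\qquad \mathcal E_{\rm dist}\le Cn^{-\min(\alpha/(1+\alpha),1/2)},$$
except that the first bound is multiplied by $\log n$ if $\alpha=1/2$, and the second if $\alpha=1$.

*Proof*

If $\alpha=\infty$, Algorithm 1 with $N=2$ is exact, and ordinary Monte Carlo applies. Otherwise, let $Y_l$ be its output for $N=2^l$, and put $Y_0=0$. Given $0<\delta<1/2$, let $L=\lceil\alpha^{-1}\log_2(1/\delta)\rceil$.

For each $1\le l\le L$, average
$$Y_l-Y_{l-1}\qquad\text{or}\qquad \mathbf 1\{Y_l\le x\}-\mathbf 1\{Y_{l-1}\le x\}$$
over $T_l$ fresh independent realizations of $\xi$. Sum over $l$, adding $\mathbf 1\{0\le x\}$ in the second case. All realizations are processed in the same $R$ rounds.

By Lemma 2, the biases are at most $C\delta$. The first difference has second moment at most $C2^{-2\alpha l}$. The second has integrated second moment $\mathbb E|Y_l-Y_{l-1}|\le C2^{-\alpha l}$. By the Cauchy–Schwarz inequality, the error is at most
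$$C\delta+C\Big(\sum_l2^{-bl}/T_l\Big)^{1/2},$$
where $b=2\alpha$ for the mean and $b=\alpha$ for the distribution function.

Set $B=\sum_{l=1}^L2^{(1-b)l/2}$ and $T_l=\lceil\delta^{-2}B\,2^{-(1+b)l/2}\rceil$. The error is at most $C\delta$, and the cost is at most $C(\delta^{-2}B^2+\delta^{-1/\alpha})$. This cost has order $\delta^{-2}$ if $b>1$, order $\delta^{-2}\log^2(1/\delta)$ if $b=1$, and order $\delta^{-2-(1-b)/\alpha}$ if $b<1$. Solving for $\delta$ gives the result. □

As in [1], the target law of $\xi$ may be supplied after the evaluations. The groups then draw $\xi$ from a shared proposal and multiply each difference by the density ratio $w(\xi)$. The same proof applies, with the bounds multiplied by the $L^2$ norm of $w$ under the proposal.

## 4. CONVERGENCE LIMITS AND THE A POSTERIORI INDICATOR

This section shows that the exponents of Lemma 3 cannot be improved, and then considers systems with nearly constant importance weights.

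### 4.1. A random system

Let $A$ be a $V\times V$ matrix whose entry $A_{v'v}$ vanishes unless $v\to v'$ is an arc. Put $H=(\mathrm{Id}-A)^{-1}$.

**Lemma 4**

The matrix $A$ can be chosen with absolute row sums at most $\rho/2$ so that $\operatorname{rank}H[I_m,O_J]\ge\kappa_m(J)$ for all $0\le m\le M$ and all $J$.

*Proof*

By Menger's theorem, there are $\kappa_m(J)$ vertex-disjoint simple paths from $O_J$ to $I_m$. If $A$ equals one on their arcs and zero elsewhere, then $A$ is nilpotent, and the submatrix of $H$ indexed by their ends and starts is the identity. The corresponding minor is therefore a nonzero rational function of $A$. Finitely many nonzero rational functions are simultaneously nonzero somewhere in every neighborhood of the origin. □

Fix such an $A$, and assume $\alpha<\infty$. In each dimension, let $\varphi$ be a smooth function with values in $[0,1]$, compactly supported in $\{|x|<1\}$ and equal to one on $\{|x|\le1/2\}$.

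Let $N\ge1$, let $\lambda_0=1$, and let $\varepsilon,\lambda_1,\dots,\lambda_R\in(0,1]$ be constants. Define random fields of *levels* $0,\dots,R$ as follows. At level zero, put $\sigma_{j,0}=\varepsilon$ and $F_{j,0}=\varepsilon\omega_{j,0}$. For $r\ge1$, put
$$F_{j,r}(x)=\sigma_{j,r}\sum_{z\in\mathbb Z^{I_j}}\omega_{j,r,z}\,\varphi\Big(\frac{x}{h_{j,r}}-z\Big),\qquad h_{j,r}=\lambda_rN^{-t_j(r)},\quad \sigma_{j,r}=\varepsilon h_{j,r}^{s_j}.\tag{2}$$
If $t_j(r)=\infty$, take $\sigma_{j,r}=0$ and $F_{j,r}=0$. The coefficients $\omega$ are independent and uniform on $[-1,1]^{O_j}$. Set
$$f_j(\xi,x)=A[O_j,I_j]\,x+\sum_{r=0}^RF_{j,r}(x).\tag{3}$$

At most $2^{|V|}$ terms of (2) are nonzero at any point. By scaling, each field has $C^{s_j}$ norm and Lipschitz constant at most $C\varepsilon$, uniformly in $N$ and the $\lambda_r$. Thus (3) is a system when $\varepsilon$ is small. We fix $\varepsilon$ small enough for this and for the arguments below, independently of $N$ and the $\lambda_r$. The state $y$ of (3) does not depend on $\xi$, and $|y|\le C\varepsilon$. For $v\in O_j$, write $\sigma_{v,r}=\sigma_{j,r}$ and $a_v(r)=a_j(r)$.

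We give the method extra information. An evaluation of Component $j$ at $x$ *reveals* $\omega_{j,0}$ and every $\omega_{j,r,z}$ with $|x/h_{j,r}-z|<1$. Whether the revealed set equals a prescribed set depends only on the seed and the coefficients in that set. Consequently, given the seed and the revealed data, the other coefficients remain independent and uniform.

The *nearest* level-$r$ coefficient at $x$ is the one whose index is nearest to $x/h_{j,r}$, with ties broken by a fixed rule. Its bump equals one at $x$. Let $E_r$ be the event that, for every $j$ with $\sigma_{j,r}>0$, the nearest level-$r$ coefficient at $y_{I_j}$ is unrevealed after round $r$. At level zero this coefficient is $\omega_{j,0}$, so $E_0$ always holds.

Let $\mathcal G_{m,r}$ be generated by the seed, the data revealed in the first $r$ rounds, all coefficients of levels other than $r$, and, if $m\ge1$, all coefficients of Component $m$.

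**Lemma 5**

Let $W$ be a set of outputs of components $j\ne m$ with $\sigma_{j,r}>0$. Suppose that the columns of $H[I_m,W]$ are linearly independent. For every $\mathcal G_{m,r}$-measurable $x$ and every $\delta>0$,
$$\mathbb P\big(E_r,\ |y_{I_m}-x|\le\delta\ \big|\ \mathcal G_{m,r}\big)\le C\prod_{v\in W}\frac{\delta}{\sigma_{v,r}},$$
where $C$ does not depend on $N$ or the $\lambda$'s.

*Proof*

Condition on $\mathcal G_{m,r}$, and let $P=\{j\ne m:\sigma_{j,r}>0\}$. Write the state equation on $\mathbb R^V$ as $y=g(y)+F(y)$, where $F$ collects the fields $F_{j,r}$ with $j\in P$. The map $g$ is now fixed, and $g(y)-Ay$ is $C\varepsilon$-Lipschitz.

For $d\in\mathbb R^{O_P}$, extended by zeros, let $\Psi(d)$ solve $y=g(y)+d$. Then $\Psi$ is $C$-Lipschitz, and $\Psi(d)-Hd$ is $C\varepsilon$-Lipschitz. The true state is $\Psi(d^*)$, where $d^*=F(y)$.

We first show that, for every Borel set $B\subset\mathbb R^{O_P}$,
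$$\mathbb P(E_r,\ d^*\in B\mid\mathcal G_{m,r})\le\operatorname{vol}(B)\Big/\prod_{v\in O_P}\sigma_{v,r}.\tag{4}$$
Let $z$ specify one unrevealed level-$r$ coefficient for each $j\in P$. Let $D_z$ be the set of $d$ for which these are the nearest coefficients at $\Psi(d)$. The sets $D_z$ are fixed and disjoint, and on $E_r$ one of them contains $d^*$.

Fix $z$ and all the other coefficients. Let $F'$ be $F$ with the specified coefficients set to zero. If $d^*\in D_z$, the specified bumps equal one, so
$$(\sigma_{j,r}\,\omega_{j,r,z_j})_{j\in P}=d^*-F'(\Psi(d^*)).$$
The left side has density at most $\prod_{v\in O_P}(2\sigma_{v,r})^{-1}$. The map $d\mapsto d-F'(\Psi(d))$ is 2-Lipschitz, so it multiplies volume by at most $2^{|O_P|}$. Hence the probability that $d^*\in B\cap D_z$ is at most $\operatorname{vol}(B\cap D_z)/\prod_v\sigma_{v,r}$. Summing over $z$ proves (4).

Now take
$$B=\{d:\ |d_v|\le2^{|V|}\sigma_{v,r}\text{ for all }v\in O_P,\ \ |\Psi(d)_{I_m}-x|\le\delta\}.$$
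The first condition always holds for $d^*$. There are finitely many pairs $(m,W)$, so $|H[I_m,W]d_W|\ge c|d_W|$ with one constant $c$. For small $\varepsilon$, each section of $B$ obtained by fixing the coordinates outside $W$ therefore has diameter at most $C\delta$. Fubini's theorem and (4) give the result. □

Put $\bar\sigma=\max_j\sigma_{j,R}$ and $\bar s=\max_js_j$, so that
$$\varepsilon\lambda_R^{\bar s}N^{-\alpha}\le\bar\sigma\le\varepsilon\lambda_RN^{-\alpha}.\tag{5}$$

**Lemma 6**

The constants $\lambda_1,\dots,\lambda_R$ can be chosen independently of $N$ and the method, with $\lambda_R$ arbitrarily small, so that the following holds. If $\nu$ is the total number of evaluations of (3) and $\hat Y$ is $\mathcal G_{0,R}$-measurable, then
$$\mathbb P(|\hat Y-Y|\le c\bar\sigma)\le\frac18+\frac{\mathbb E\nu}{4MN}.$$

*Proof*

Let $r<R$, and fix $m\ge1$ with $t=t_m(r+1)<\infty$. List the variables $v\notin O_m$ with $a_v(r)<t$ in increasing order of $a_v(r)$. Keep a variable if its column of $H[I_m,\cdot\,]$ is independent of the columns already kept. Call the resulting set $W$. By Lemma 4,
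$$\sum_{v\in W}\big(t-a_v(r)\big)=\int_0^t\#\{v\in W:a_v(r)\le u\}\,du\ge\Phi_m^r(t)=1 .$$
In particular, $W\ne\emptyset$. Since $\sigma_{v,r}\ge\varepsilon\lambda_r^{\bar s}N^{-a_v(r)}$, Lemma 5 gives
$$\mathbb P\big(E_r,\ |y_{I_m}-x|\le2h_{m,r+1}\mid\mathcal G_{m,r}\big)\le C_r\lambda_{r+1}/N,\tag{6}$$
where $C_r$ depends on $\lambda_r$ but not on $\lambda_{r+1}$ or $N$.

If $E_{r+1}$ fails, some such Component $m$ has been evaluated within $2h_{m,r+1}$ of $y_{I_m}$ during the first $r+1$ rounds. Its evaluation points in these rounds, and their number, are $\mathcal G_{m,r}$-measurable. Summing (6) over the points and over $m$ yields
$$\mathbb P(E_r\setminus E_{r+1})\le C_r\lambda_{r+1}\,\mathbb E\nu/N .$$
Choose successively $\lambda_{r+1}\le1/(4RMC_r)$. Then $\mathbb P(E_R^c)\le\mathbb E\nu/(4MN)$.

Finally, let $\sigma_{j,R}=\bar\sigma$. Since $\kappa_0(\{j\})=1$, some $v\in O_j$ has $H_{v_*v}\ne0$. Lemma 5 with $m=0$, $r=R$ and $W=\{v\}$ gives $\mathbb P(E_R,\,|\hat Y-Y|\le c\bar\sigma)\le1/8$ for small $c$. □

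### 4.2. Optimal convergence rates

**Theorem 1**

Fix an architecture as in Definition 1 and a number of rounds $R\ge1$. Let $\alpha=\alpha_R$ be given by (1). For $n\ge2$,
$$\mathcal E_{\rm mean}\asymp n^{-\min(\alpha,\,1/2)}\quad(\alpha\ne\tfrac12),\qquad\qquad \mathcal E_{\rm dist}\asymp n^{-\min\left(\frac{\alpha}{1+\alpha},\,\frac12\right)}\quad(\alpha\ne1).$$
In each excluded case, the error lies between $cn^{-1/2}$ and $Cn^{-1/2}\log n$.

*Proof*

Lemma 3 gives the upper bounds. For the lower bounds, it suffices to bound the average error over a random system.

*The Monte Carlo term.* Divide $\Xi$ into $2n$ parts of equal probability. Let $y_{v_*}$ be an independent random sign on each part, and let all other outputs be zero. At least $n$ signs remain unseen. Their sum is symmetric and has expected absolute value at least $c\sqrt n$. Thus both errors are at least $cn^{-1/2}$. From now on, assume $\alpha<\infty$.

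*The mean.* Use (3) with $N=n$. Then $\theta=Y$ and $\nu\le MN$. Lemma 6 and (5) give $\mathcal E_{\rm mean}\ge cn^{-\alpha}$.

*The distribution function.* Let $T=\lfloor n^{\alpha/(1+\alpha)}\rfloor$ and $N=n/T$, so that $T\le N^\alpha$. Divide $\Xi$ into $T$ parts of equal probability, and use an independent copy of (3) on each. Then $Q$ places mass $1/T$ at each of the outputs $Y_1,\dots,Y_T$.

Let $Y_i^0$ be the output of copy $i$ with its level-$R$ fields removed. By (S), $Y_i$ lies in
$$B_i=[Y_i^0-C_1\bar\sigma,\ Y_i^0+C_1\bar\sigma]\subset[-1,1].$$
Call $i$ *isolated* if $B_i$ meets no other $B_{i'}$. Lemma 5 with $m=r=0$ gives $\mathbb P(|Y_i-x|\le\delta)\le C\delta/\varepsilon$ for every $x$. Overlapping intervals force $|Y_i-Y_{i'}|\le4C_1\bar\sigma$. By independence and (5), the probability that $i$ is not isolated is at most $CT\bar\sigma/\varepsilon\le C\lambda_R$. Choose $\lambda_R$ so that this is at most $1/8$.

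Let $p_i=\#\{i':Y_{i'}^0<Y_i^0\}$, and define
$$\hat Y_i=\max B_i-\int_{B_i}\big(T\hat Q(x)-p_i\big)\,dx .$$
If $i$ is isolated, then $TQ(x)=p_i+\mathbf 1\{Y_i\le x\}$ on $B_i$, so the same formula with $Q$ in place of $\hat Q$ equals $Y_i$. Therefore
$$\int_{-1}^1|\hat Q-Q|\,dx\ge\frac1T\sum_{i\text{ isolated}}|\hat Y_i-Y_i| .$$

Apply Lemma 6 to copy $i$, treating the other copies as part of the seed. The estimate $\hat Y_i$ has the required measurability because $Y_i^0$ involves only levels below $R$. The numbers of evaluations of the copies satisfy $\sum_i\nu_i\le MNT$. The expected error is therefore at least
$$c\bar\sigma\left(1-\tfrac18-\tfrac18-\tfrac14\right)\ge c'n^{-\alpha/(1+\alpha)}.\qquad□$$

### 4.3. A posteriori indicator

The systems of Section 4.1 have concentrated target distributions, a difficulty that the effective sample size is designed to detect. We now remove this feature.

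A *chain of width $k$* has $I_1=\emptyset$ and $I_m=O_{m-1}$ for $m\ge2$, with $|O_m|=k$ for $m<M$ and $O_M=\{v_*\}$. Let all its components have smoothness $s$. For $0<\eta<1$, call a system on this chain *$\eta$-balanced* if:

- $\xi$ is uniform on $[-1,1]^k$ and enters only Component 1;
- $f_1,\dots,f_{M-1}$ are smooth diffeomorphisms of $[-1,1]^k$, $f_M$ is smooth, and all $M$ maps have $C^s$ norm at most $\Lambda$;
- the density of each interface vector, divided by the uniform density, lies in $[1-\eta,1+\eta]$.

With uniform proposals, every exact importance weight then satisfies $w^2\le2w-(1-\eta^2)$. For every component and every sample, it follows that the indicator of [1] satisfies
$$n_{\rm eff}=\frac{(\sum_iw_i)^2}{\sum_iw_i^2}\ge(1-\eta^2)\,n .$$

Define
$$\gamma_0=0,\qquad \gamma_r=\frac{s+s^2+\dots+s^r}{k}.$$

**Theorem 2**

Let $s\ge1$, $k\ge2s$ and $0<\eta<1$. Let $R,q\ge1$ be integers, and suppose that $M\ge1+2(1+q+\dots+q^{R-1})$. For all large $n$, every $R$-round method has $\mathbb E|\hat\theta-\theta|\ge cn^{-\beta}$ on some $\eta$-balanced system, where
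$$\beta=(2s-1)\left[\Big(1+\frac1q\Big)\gamma_{R-1}+\frac2k\right]$$
and $c$ may also depend on $\eta$ and $q$.

*Proof*

The first and last components will carry correlated random signs. The middle components will prevent the method from finding a correlated pair.

*Step 1: the middle components.* Set $\tau_0=0$ and $\tau_{r+1}=s\tau_r+(1+1/q)/k$, so that $s\tau_r=(1+1/q)\gamma_r$. Use the fields of Section 4.1 with $h_r=\lambda_rn^{-\tau_r}$ and $\sigma_r=\varepsilon h_r^s$, where $\lambda_0=1$ and the other constants are chosen anew. For $1<m<M$, define on $\mathbb R^k$
$$\tilde f_m(x)=x+\sum_{r=0}^{R-1}F_{m,r}(x),\qquad f_m(x)=x+\varphi(x)\big(\tilde f_m(x)-x\big).$$
Let $\Theta=f_{M-1}\circ\dots\circ f_2$, and define $\tilde\Theta$ likewise.

For small $\varepsilon$, each $f_m$ is a diffeomorphism of the cube with Jacobian $1+O(\varepsilon)$. All consecutive compositions in either family, and their inverses, are 2-Lipschitz. Trajectories starting in $[-1/4,1/4]^k$ stay in $[-1/2,1/2]^k$, so $\Theta=\tilde\Theta$ on the smaller cube.

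*Step 2: the end components.* Put
$$h=\lambda_Rn^{-s\tau_{R-1}-2/k},\quad \mu=\varepsilon h^{s-1},\quad \mathcal Z=32h\mathbb Z^k\cap[-\tfrac14,\tfrac14]^k,\quad \mathcal Z'=2h\mathbb Z^k .$$
With $e_1$ the first coordinate vector and signs $\zeta_z,\zeta'_{z'}\in\{-1,1\}$, define
$$f_1(x)=x+\mu e_1\sum_{z\in\mathcal Z}\zeta_z\,(x-z)_1\,\varphi\Big(\frac{x-z}{16h}\Big),\qquad f_M(x)=\varepsilon h^s\sum_{z'\in\mathcal Z'}\zeta'_{z'}\,\varphi\Big(\frac{x-z'}{h}\Big).$$
The terms in each sum have disjoint supports. Both $f_1(x)-x$ and $f_M$ have $C^s$ norm at most $C\varepsilon$. The system is therefore $\eta$-balanced for small $\varepsilon$ and large $n$.

For $z\in\mathcal Z$, let $z^*$ be a nearest point of $\mathcal Z'$ to $\Theta(z)$, so that $|z^*-\Theta(z)|\le h$. The preimage under $\Theta$ of the bump at $z^*$ lies within $4h$ of $z$. In particular, $z\mapsto z^*$ is injective.

Under the law $\mathbb P_0$, all signs are independent, uniform and independent of the middle components. Under $\mathbb P_\pm$, we instead impose $\zeta'_{z^*}=\pm\zeta_z$ for every $z\in\mathcal Z$.

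*Step 3: separation of the means.* Within $8h$ of $z$, the map $f_1$ is affine with Jacobian $1+\mu\zeta_z$. Within $4h$ of $z$, the density of $f_1(\xi)$ is thus $2^{-k}/(1+\mu\zeta_z)$. Put
$$p_z=2^{-k}\int\varphi\big((\Theta(x)-z^*)/h\big)\,dx\asymp h^k .$$
These numbers do not depend on the signs. Under $\mathbb P_\pm$, the bumps at the points $z^*$ contribute to $\theta$ the amount
$$\pm\varepsilon h^s\sum_z\frac{p_z\zeta_z}{1+\mu\zeta_z}=\pm\frac{\varepsilon h^s}{1-\mu^2}\sum_zp_z(\zeta_z-\mu).$$
The other $O(h^{-k})$ bumps meeting the cube contribute independent signs with coefficients $O(h^{s+k})$. Since $|\mathcal Z|\asymp h^{-k}$, we obtain
$$\theta=\mp\Delta+X,\qquad \Delta\ge2ch^{2s-1},\qquad \mathbb EX^2\le Ch^{2s+k}\le Ch^{4s}.$$
For large $n$, Chebyshev's inequality gives
$$\mathbb P_\pm\big(\mp\theta\ge ch^{2s-1}\big)\ge7/8 .\tag{7}$$

*Step 4: every trajectory stays partly hidden.* Work under $\mathbb P_0$, include the signs in the seed, and reveal coefficients as in Section 4.1. A *window* is a set of consecutive middle components. A trajectory of the maps $\tilde f_m$ through a window is *$r$-hidden* if, at one of its components, the nearest level-$r$ coefficient is unrevealed after round $r$.

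Condition on the seed, the data from the first $r$ rounds, and all coefficients outside a given window. For fixed $x$ and $x'$,
$$\mathbb P_0(\text{the trajectory from }x\text{ is }r\text{-hidden and ends within }\delta\text{ of }x')\le C(\delta/\sigma_r)^k .\tag{8}$$
To see this, take a union bound over the component $j$ at which the coefficient is unrevealed, and condition on all other components. The input to $j$ is then fixed. If its nearest coefficient is unrevealed, its output has density at most $(2\sigma_r)^{-k}$. The remaining maps have a 2-Lipschitz inverse, which gives (8).

Let $b_r=2(1+q+\dots+q^r)-1$, so that $b_{r+1}=q(b_r+1)+1$. Let $E'_r$ be the event that every trajectory through every window of length $b_r$ is $r$-hidden. The event $E'_0$ always holds.

Let $r<R-1$, and suppose that $E'_r$ holds but $E'_{r+1}$ fails. In an offending window, choose components $m_0<\dots<m_q$ with exactly $b_r$ components between consecutive choices. During the first $r+1$ rounds, each $m_i$ was evaluated at a point $x_i$ within $2h_{r+1}$ of the offending trajectory. For $i<q$, the trajectory from $\tilde f_{m_i}(x_i)$ through the intervening window is $r$-hidden and ends within $6h_{r+1}$ of $x_{i+1}$.

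Fix $m_0,\dots,m_q$. Condition on the seed, the first $r$ rounds, and all coefficients of these components. Their evaluation points are then fixed and form at most $n^{q+1}$ tuples. The $q$ intervening windows are conditionally independent. By (8),
$$\mathbb P_0(E'_r\setminus E'_{r+1})\le Cn^{q+1}(h_{r+1}/\sigma_r)^{kq}=C_r\lambda_{r+1}^{kq}.$$
Choose $\lambda_1,\dots,\lambda_{R-1}$ successively so that $\mathbb P_0(E'_{R-1})\ge7/8$.

*Step 5: indistinguishability.* An evaluation of $f_1$ at $x$ reveals $\zeta_z$ if $|x-z|<16h$. An evaluation of $f_M$ at $x'$ reveals $\zeta'_{z'}$ if $|x'-z'|<h$. A *match* occurs if both $\zeta_z$ and $\zeta'_{z^*}$ are revealed for some $z$. This requires a pair of evaluation points with $|\tilde\Theta(x)-x'|\le34h$.

Under $\mathbb P_0$, all evaluation points of the two end components are determined by the seed and the first $R-1$ rounds. Since $M-2\ge b_{R-1}$, on $E'_{R-1}$ every trajectory through all the middle components is $(R-1)$-hidden. By (8),
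$$\mathbb P_0(\text{match})\le\tfrac18+Cn^2(h/\sigma_{R-1})^k=\tfrac18+C'\lambda_R^k\le\tfrac14$$
for small $\lambda_R$.

Now fix the middle components and the method's own random numbers. Any history of revealed signs without a match has the same probability under $\mathbb P_0$, $\mathbb P_+$ and $\mathbb P_-$, namely one half to the power of the number of signs. The laws of the data under $\mathbb P_+$ and $\mathbb P_-$ thus have total variation distance at most $1/4$. Consequently,
$$\mathbb P_+(\hat\theta\ge0)+\mathbb P_-(\hat\theta<0)\ge3/4 .$$
By (7), under one of the two laws the error is at least $ch^{2s-1}$ with probability at least $1/4$. Since $h^{2s-1}\asymp n^{-\beta}$, the theorem follows. □

## 5. RESULTS

In this section, we evaluate the recursion for several architectures.

### 5.1. Chains and feedback loops

**Corollary 1**

If $|I_m|\le k$ and $s_m\ge s$ for all $m$, then $\alpha_R\ge\gamma_R$. When every $s_m=s$, equality holds for a chain of width $k$ with $M>R$. It also holds for two components that exchange $k$ variables in each direction.

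*Proof*

The integrand defining $\Phi_m^r$ vanishes for $u<\alpha_r$ and never exceeds $k$. Hence $\alpha_{r+1}\ge s(\alpha_r+1/k)$. In the chain, induction gives $a_m(r)=\infty$ for $m\le r$ and $a_m(r)=\gamma_r$ for $m>r$. In the two-component loop, it gives $a_1(r)=a_2(r)=\gamma_r$. □

Let $R_*$ be the least $R$ with $\gamma_R\ge1/2$:
$$R_*=\Big\lceil\frac k2\Big\rceil\quad(s=1),\qquad\qquad R_*=\Big\lceil\log_s\Big(1+\frac{(s-1)k}{2s}\Big)\Big\rceil\quad(s>1).$$
For every architecture in Corollary 1, $R_*$ rounds give the Monte Carlo rate for the mean, up to a logarithm. For chains with $M\ge R_*$ and for the two-component loop, any smaller number gives a polynomially worse rate. For the distribution function, replace $k$ by $2k$ in these formulas.

For example, take a long chain with $k=100$. Lipschitz components require 50 rounds for the mean and 100 for the distribution function. Components with $s=2$ require 5 and 6.

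**Corollary 2**

Let $s=1$ or $s\ge2$, and let $M$ be sufficiently large in terms of $k$ and $s$. For every $\eta\in(0,1)$, a method that estimates the mean with error $n^{-1/2+o(1)}$ uniformly over $\eta$-balanced systems needs at least $R_*-1$ rounds.

*Proof*

Suppose that $1\le R\le R_*-2$. Then $\gamma_{R+1}<1/2$, which implies $k\ge2s$. It suffices to obtain $\beta<1/2$ in Theorem 2.

For $s\ge2$, take $q=3$, which requires $M\ge3^R$. Since $\frac43(2s-1)\le s^2$ and $2(2s-1)\le s+s^2$,
$$\beta\le s^2\gamma_{R-1}+(s+s^2)/k=\gamma_{R+1}<1/2 .$$
For $s=1$, take $q=2R$. Here $k\ge2R+3$, so $\beta=\big(R+1+(R-1)/q\big)/k<1/2$. □

### 5.2. The gas turbine architecture

Consider the architecture of the application in [1], with common smoothness $s$. The heat transfer and performance components have no coupling inputs. The lifetime component has one, and the economics component has two. After one round their exponents are $\infty,\infty,s,s/2$. The recursion gives
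$$\alpha_1=s/2,\qquad \alpha_2=s(s+1),\qquad \alpha_3=\infty .$$
One round therefore attains the Monte Carlo rate for the mean if $s>1$, and for the distribution function if $s>2$. Two rounds attain both rates for every $s\ge1$. The number of system inputs does not enter these conditions.

### 5.3. A chain with a narrow interface

Take four Lipschitz components in series. If all three interfaces have width $k\ge2$, then $\alpha_2=2/k$.

Now reduce the middle interface to one variable. The first-round exponents become $\infty,\,1/k,\,1,\,1/k$, so $\alpha_1$ is still $1/k$. In the second round, $a_2(2)=\infty$ and $a_3(2)=1+1/k$. For the last component, (1) reads $(1-1/k)+k(t-1)=1$. Hence
$$\alpha_2=1+1/k^2 .$$
The narrow interface leaves the one-round rate unchanged. With a second round, it gives the Monte Carlo rate for the whole distribution function, however large $k$ is.

## 6. CONCLUSION

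We have determined the minimax exponents of decomposition-based uncertainty analysis for every fixed architecture and number of rounds, for feed-forward or contractive systems of Hölder smoothness at least one. The exponents can be computed from the coupling graph and the smoothness orders before any model is run. On long chains with $s=1$ or $s\ge2$, a nearly perfect effective sample size removes at most one of the rounds needed to estimate the mean at the Monte Carlo rate.

Several limitations remain. The constants may grow quickly with the size of the architecture, and we do not count the arithmetic needed to maintain the candidate sets. A logarithmic gap remains at the critical exponents. Theorem 2 is a lower bound only, and the exact rate for balanced systems is not determined here.
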